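# Necessary and Sufficient Conditions for Posterior Propriety under Multivariate Global-Local Priors for Small Area Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider the multivariate Fay–Herriot model with global-local (GL) random effects, known sampling covariance matrices and a flat prior on the regression coefficient matrix. Its posterior is known to be proper when the local and global priors are proper. We replace this sufficient condition with a necessary and sufficient one. It holds for every full-rank design, every local prior common to the areas and every global prior, proper or not. For almost every design with more areas than covariates, it says that all local parameters may be replaced by their maximum. The criterion comes from matching upper and lower bounds for the marginal likelihood of the global covariance matrix. We evaluate these bounds for proper local priors that behave like a power at zero, and we obtain exact thresholds for standard global priors. For instance, with $m$ areas, $k$ responses and $p<m$ covariates in general position, the horseshoe prior combined with a constant global prior gives a proper posterior if and only if $m>\max\{p+2k,\ k(k+1)\}$.

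## 1. Introduction

Area-level small area estimation usually starts from the model of Fay and Herriot [1], whose random effects are normal with a common variance. A common variance is often too rigid. Datta and Lahiri [2] used scale mixtures of normals to accommodate outlying areas, and Datta and Mandal [3] allowed some random effects to vanish. Tang et al. [4] addressed both needs with global-local (GL) priors.

Ghosh et al. [5] developed the multivariate version, in which the random effect of area $i$ has covariance matrix $\lambda_i^2\Sigma$. Their Theorem 1 states that a flat prior on the regression coefficients gives a proper posterior if the priors of the $\lambda_i^2$ and of $\Sigma$ are proper. Nishina et al. [6] (Proposition 3.1) recently proved the corresponding statement for a spatial model with componentwise local parameters. They also require all variance parameters to have proper priors.

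The usual default priors for a covariance matrix are improper, so these results do not cover them. The question matters in practice, because a Gibbs sampler can run without signs of trouble when no posterior exists (Hobert and Casella [7]). For normal random effects, conditions for propriety are given in [7], by Sun et al. [8] and, for a covariance matrix, by Berger et al. [9]. Rubio [10] treated several non-normal families, including scale mixtures in which all effects of a factor share one mixing variable. Chakraborty et al. [11] treated a univariate two-component mixture. We know of no necessary and sufficient condition for the multivariate GL model.

The aim of this paper is to give such a condition, with neither the local nor the global prior assumed proper. The answer differs from the normal theory, since a large $\Sigma$ can be offset by making many local parameters small at once. Under a constant prior on a $k\times k$ matrix $\Sigma$, the number of areas required grows like $2k$ for normal random effects, but like $k^2$ for the horseshoe prior of Carvalho et al. [12].

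Section 2 describes the model and states the general criterion. Section 3 simplifies it for the usual local priors, and Section 4 gives thresholds for the usual global priors. Section 5 contains final remarks. The theorems are proved in Appendix A.

Several of our tools are borrowed. The decomposition of the design in Definition 1 is the principal partition of a matroid, surveyed by Fujishige [13]. We also use the greedy algorithm (Edmonds [14]). Ordering the mixing variables in a Cauchy–Binet expansion is a device of Fernández and Steel [15]. For power functions, integrals like ours are related to the Hepp bound studied by Panzer [16]. Our main estimate is an inequality of Hardy type, and related Lorentz space estimates governed by a matroid appear in Nie and Brown [17]. The contribution here is a two-sided estimate that is uniform over all local priors, together with its consequences.

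## 2. The Hierarchical Model

The model of [5] is

$$
y_i=\theta_i+e_i,\quad \theta_i=Bx_i+u_i,\quad e_i\sim N_k(0,V_i),\quad u_i\mid\lambda_i^2,\Sigma\sim N_k(0,\lambda_i^2\Sigma), \tag{1}
$$

for $i=1,\dots,m$. The $e_i$ and $u_i$ are independent given the parameters, and the $V_i$ are known and positive definite. Put $Y=(y_1,\dots,y_m)^\top$. The $m\times p$ matrix $X=(x_1,\dots,x_m)^\top$ has rank $p$, where $1\le p\le m$. The prior is

$$
dB\;\pi(d\lambda_1^2)\cdots\pi(d\lambda_m^2)\;\Pi(d\Sigma).
$$

The local prior $\pi$ is a nonzero $\sigma$-finite measure on $[0,\infty)$. The global prior $\Pi$ is a nonzero $\sigma$-finite measure on the positive definite matrices. Neither needs to have a density.

Let $F(t)=\pi([0,t])$. If $F(t)=\infty$ for some $t$, the posterior is improper (Appendix A.1), so we take $F$ to be finite everywhere. We write $dF^n$ for the measure that gives mass $F(t)^n$ to $[0,t]$. It is the prior induced on the maximum of $n$ local parameters.

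With $\phi_k$ denoting the normal density, the marginal likelihood of $\Sigma$ is

$$
M(\Sigma)=\int\prod_{i=1}^m\phi_k(y_i;Bx_i,V_i+\lambda_i^2\Sigma)\,dB\,\pi(d\lambda_1^2)\cdots\pi(d\lambda_m^2)\in(0,\infty].
$$

The posterior is proper when $\int M\,d\Pi<\infty$. The design enters our criterion through the residual degrees of freedom of sets $A$ of areas,

$$
d(A)=|A|-\operatorname{rank}\{x_i:i\in A\}.
$$

**Definition 1.** *Put $T_0=\emptyset$. As long as $T_{\ell-1}$ does not contain all areas, define, for sets $A$ disjoint from $T_{\ell-1}$,*

$$
d_\ell(A)=d(T_{\ell-1}\cup A)-d(T_{\ell-1}),\qquad \gamma_\ell=\max_{A\ne\emptyset}\frac{d_\ell(A)}{|A|}.
$$

*Call $A$ tight at stage $\ell$ if $d_\ell(A)=\gamma_\ell|A|$. Let $E_\ell$ be the union of these tight sets, and put $T_\ell=T_{\ell-1}\cup E_\ell$. This divides the areas into layers $E_1,\dots,E_r$.*

*For $i,i'\in E_\ell$, write $i\preceq i'$ if every tight set at stage $\ell$ that contains $i'$ also contains $i$. Areas with $i\preceq i'$ and $i'\preceq i$ belong to the same block. The blocks are indexed by $\alpha=1,\dots,q$ and are partially ordered by $\preceq$, blocks in different layers being incomparable. For a block $\alpha$ in $E_\ell$, let $n_\alpha$ be its size and put $f_\alpha=\gamma_\ell n_\alpha$.*

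We have $\sum_\alpha n_\alpha=m$ and $\sum_\alpha f_\alpha=m-p$, and Appendix A.1 shows that $\gamma_1>\dots>\gamma_r\ge0$.

We call $X$ *strictly balanced* if $\operatorname{rank}\{x_i:i\in A\}>p|A|/m$ for every nonempty proper subset $A$ of the areas. There is then only one block. If $p<m$ and the rows are in general position, meaning that any $p$ of them are linearly independent, then $X$ is strictly balanced. This covers almost every $X$ with $p<m$.

**Theorem 1.** *Let $\mathcal O=\{\tau\in[0,\infty)^q:\tau_\alpha\le\tau_\beta\text{ whenever }\alpha\preceq\beta\}$ and*

$$
N(\Sigma)=\int_{\mathcal O}\ \prod_{\alpha=1}^q|I_k+\tau_\alpha\Sigma|^{-f_\alpha/2}\,dF^{n_\alpha}(\tau_\alpha).
$$

*There are constants $0<c\le C<\infty$, depending only on $X,Y,V_1,\dots,V_m$, such that*

$$
cN(\Sigma)\le M(\Sigma)\le CN(\Sigma) \tag{2}
$$

*for every local prior and every $\Sigma$. Hence the posterior in model (1) is proper if and only if $\int N\,d\Pi<\infty$. If $X$ is strictly balanced, this condition is*

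$$
\iint|I_k+t\Sigma|^{-(m-p)/2}\,dF^m(t)\,\Pi(d\Sigma)<\infty. \tag{3}
$$

The proof is given in Appendix A.2. The criterion involves neither the data nor the $V_i$. By Lemma A1, condition (3) is also the condition for propriety in the normal model whose common random effect covariance matrix is $(\max_i\lambda_i^2)\Sigma$.

If $\pi$ is a probability measure, then $N\le1$, and we recover the sufficient condition of [5]. If $\pi$ also has an atom at zero, as in [3], then $N\ge F(0)^m$, and the posterior is proper if and only if $\Pi$ is finite.

**Remark 1.** The theorems of this paper extend to correlated areas. Let the stacked sampling errors have any known positive definite covariance matrix. Let the stacked random effects have covariance matrix $(\Lambda R\Lambda)\otimes\Sigma$, where $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_m)$. Suppose that the positive definite matrix $R$ has an independent proper prior with

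$$
E\{e_{\min}(R)^{-k(m-p)/2}\}<\infty,
$$

where $e_{\min}$ denotes the smallest eigenvalue. Then the theorems hold with $M$ averaged over $R$, and with constants that also depend on the prior of $R$ (Appendix A.1).

The model of [6], with its inverse Wishart prior and a fixed common local prior, has this form. One regards it as a model for $mk$ scalar observations, with its scalar $\tau^2$ as the global parameter. Theorem 1 then determines exactly which priors for $\tau^2$ and the local parameters give a proper posterior.

## 3. Local Priors

We write $A\lesssim A'$ if $A\le CA'$ for a finite constant $C$ free of $\Sigma$, and $A\asymp A'$ if this holds in both directions. Dropping the order restrictions in Theorem 1 gives, for every local prior,

$$
M(\Sigma)\lesssim\prod_{\alpha=1}^qN_\alpha(\Sigma),\qquad N_\alpha(\Sigma)=\int|I_k+t\Sigma|^{-f_\alpha/2}\,dF^{n_\alpha}(t). \tag{4}
$$

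For the local priors in common use, nothing is lost in this step.

**Theorem 2.** *Suppose that $x\mapsto\log F(e^x)$ is concave, the value $-\infty$ being allowed. Then $M(\Sigma)\asymp\prod_\alpha N_\alpha(\Sigma)$ for every full-rank design, with constants depending only on $X,Y,V_1,\dots,V_m$.*

The proof is given in Appendix A.3. Marginals of log-concave functions are log-concave (Prékopa [18]), so the assumption holds whenever $\log\lambda_i^2$ has a log-concave density. This includes the generalized inverse Gaussian priors. It also includes the beta prime densities

$$
t^{a-1}(1+t)^{-a-b} \tag{5}
$$

with $a>0$ and $a+b\ge0$. Thus all local priors used in [5] are covered.

To evaluate the integrals, let $s_1\ge\dots\ge s_k$ be the eigenvalues of $\Sigma$. Put $\sigma_j=1+s_j$ and $\sigma_{k+1}=1$. For $a>0$ and $j=1,\dots,k$, define

$$
\rho_j=\sum_{\alpha=1}^q\min\{an_\alpha,\ jf_\alpha/2\},\qquad \mu_j=\#\{\alpha:2an_\alpha=jf_\alpha\}.
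$$

**Theorem 3.** *Suppose that $\pi$ is proper and that, for some $a>0$, the ratio $F(t)/t^a$ is bounded away from zero and infinity on $(0,1]$. Then*

$$
M(\Sigma)\asymp\prod_{j=1}^k\left(\frac{\sigma_j}{\sigma_{j+1}}\right)^{-\rho_j}\left(1+\log\frac{\sigma_j}{\sigma_{j+1}}\right)^{\mu_j}, \tag{6}
$$

*where the constants may also depend on $\pi$. Moreover,*

$$
\rho_j=\min_{A\subseteq\{1,\dots,m\}}\left[a|A|+\frac j2\{m-p-d(A)\}\right]. \tag{7}
$$

The proof is given in Appendix A.4. The horseshoe prior has $a=1/2$. The Laplace, Strawderman–Berger and normal-exponential-gamma priors have $a=1$.

**Example 1.** Take the horseshoe prior and a strictly balanced design, with $k\ge2$ and $m>2p$. Then $\rho_1=(m-p)/2$, $\rho_j=m/2$ for $j\ge2$, and all $\mu_j$ vanish. Hence

$$
M(\Sigma)\asymp(1+s_1)^{-(m-p)/2}(1+s_2)^{-p/2}.
$$

Only the two largest eigenvalues affect the order of the marginal likelihood. For normal random effects, the order is $\prod_{j=1}^k(1+s_j)^{-(m-p)/2}$.

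**Remark 2.** The reason for this difference can be seen in a single area. Take (5) with $a,b>0$, and condition on $B$ and $\Sigma=sI_k$. The posterior density of $\tau=s\lambda_i^2$ is proportional to

$$
\tau^{a-1}(1+\tau/s)^{-a-b}\phi_k(y_i;Bx_i,V_i+\tau I_k).
$$

If $k>2a$, dominated convergence gives a positive limiting probability density as $s\to\infty$. Thus $\lambda_i^2\Sigma$ stays bounded in probability, and the shrinkage factor $(I_k+\lambda_i^2\Sigma V_i^{-1})^{-1}$ does not tend to zero. The limit stated in Example 4 of [5] therefore fails in this range of $k$.

## 4. Global Priors

Berger et al. [9] (Condition 1) considered densities for $\Sigma$ that lie between two positive multiples of

$$
|\Sigma|^{-a_1}|I_k+\Sigma|^{a_1-a_2}\prod_{i<j}(s_i-s_j)^{\omega-1},\qquad 0\le\omega\le1. \tag{8}
$$

This class contains the constant, Jeffreys and reference priors. The computations in [5] use the inverse Wishart density

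$$
|\Sigma|^{-(\nu_0+k+1)/2}\exp\{-\operatorname{tr}(\Psi\Sigma^{-1})/2\}, \tag{9}
$$

with $\Psi$ positive definite. For both families the criterion reduces to finitely many inequalities.

**Theorem 4.** *Consider model (1) with any full-rank design.*

*(i) Let $\pi$ be as in Theorem 3, and let $\Pi$ belong to the class (8). The posterior is proper if and only if $a_1<1$ and*

$$
\rho_j>\eta_j:=j(1-a_2)+\omega j(2k-j-1)/2\qquad\text{for }j=1,\dots,k.
$$

*(ii) Let $\pi$ have density (5) with $a>0$ and any real $b$, and let $\Pi$ have density (9) with any real $\nu_0$. The posterior is proper if and only if*

$$
2b+k\gamma_r>0\qquad\text{and}\qquad 2\rho_j>j(k-j-\nu_0)\quad\text{for }j=1,\dots,k.
$$

The proof is given in Appendix A.5. In part (ii), both priors may be improper.

For a strictly balanced design, $\rho_j=\min\{am,\ j(m-p)/2\}$. Since $\eta_j/j$ is nonincreasing, the inequalities in part (i) become $m-p>2\eta_1$ and $am>\max_j\eta_j$. The first is the condition for normal random effects, for which (6) holds with $\rho_j=j(m-p)/2$ and $\mu_j=0$. The second is caused by the local parameters. Table 1 lists the main cases.

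**Table 1.** Conditions for a strictly balanced design and a local prior as in Theorem 3. The posterior is proper if and only if both conditions hold. The priors are named as in [9].

| Global prior | $(a_1,a_2,\omega)$ | Normal-theory condition | Additional GL condition |
|---|---|---|---|
| Constant | $(0,0,1)$ | $m-p>2k$ | $2am>k(k+1)$ |
| Hierarchical independence Jeffreys | $(0,\frac{k+1}2,1)$ | $m-p\ge k$ | $2am>\lfloor k^2/4\rfloor$ |
| Hierarchical reference (a) | $(0,1,0)$ | $m>p$ | none |
| Hierarchical reference (b) | $(1-\frac1{2k},1-\frac1{2k},0)$ | $k(m-p)>1$ | $2am>1$ |

**Example 2.** The application in [5] has $m=51$ areas, an intercept and one covariate. Such a design is strictly balanced unless 26 areas share a covariate value. Under a constant prior on $\Sigma$, the posterior is then proper exactly for $k\le24$ with normal random effects, for $k\le9$ with the Laplace prior, and for $k\le6$ with the horseshoe prior.

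**Example 3.** Let $x_i=(1,w_i)^\top$, where the $w_i$ are distinct and nonzero in $n$ areas, $1\le n<m/2$, and zero elsewhere. There are two layers, each a single block, with $(n_\alpha,f_\alpha)$ equal to $(m-n,m-n-1)$ and $(n,n-1)$. Thus $\gamma_r=1-1/n$. Take $k=4$, a proper inverse Wishart prior and a flat local prior ($a=1$, $b=-1$). By Theorem 4(ii), the posterior is proper if and only if $n\ge3$, however large $m$ is.

## 5. Final Remarks

Theorem 1 settles posterior propriety in model (1) for every full-rank design, every common local prior and every global prior. When the posterior is proper, (2) also determines the marginal posterior of $\Sigma$ up to bounded factors. It therefore decides which posterior moments of $\Sigma$ are finite.

Default priors that work for normal random effects need to be checked again once local parameters are added. In Table 1, the constant and Jeffreys priors require a number of areas that is quadratic in $k$, while the requirement for the reference priors does not grow with $k$.

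Our constants depend on the design and the data, so the bounds make no assertion about limits as $m\to\infty$. We have not treated unknown $V_i$, or a matrix-valued global parameter combined with different covariates for different components. In the latter case the eigenvectors of $\Sigma$ also enter the problem.

## Appendix A

Throughout, $t_i=\lambda_i^2$ and $h(t)=|I_k+t\Sigma|^{-1/2}$. The function $h$ is positive and nonincreasing.

### Appendix A.1. Preliminary Results

Call a set $\mathcal C$ of $m-p$ areas a *cobasis* if the remaining $p$ rows of $X$ are linearly independent. Define

$$
\Phi(t)=\min_{\mathcal C}\prod_{i\in\mathcal C}h(t_i),\qquad J=\int\Phi(t)\,\pi(dt_1)\cdots\pi(dt_m),
$$

where the minimum is over cobases.

Number the areas so that $t_1\le\dots\le t_m$, breaking ties arbitrarily, and put $S_j=\{1,\dots,j\}$. For any function $g$ and any cobasis, summation by parts gives

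$$
\sum_{i\in\mathcal C}g(t_i)=(m-p)g(t_m)-\sum_{j<m}|\mathcal C\cap S_j|\,\{g(t_{j+1})-g(t_j)\}.
$$

The rows in $S_j\setminus\mathcal C$ are independent, so $|\mathcal C\cap S_j|\ge d(S_j)$. Equality holds for all $j$ for the greedy cobasis $\{j:x_j\in\operatorname{span}(x_1,\dots,x_{j-1})\}$. This one cobasis therefore maximizes the sum for every nondecreasing $g$. In particular,

$$
\Phi(t)=\prod_{j=1}^mh(t_j)^{d(S_j)-d(S_{j-1})}. \tag{A1}
$$

**Lemma A1.** *Let $L(t,\Sigma)=\int\prod_i\phi_k(y_i;Bx_i,V_i+t_i\Sigma)\,dB$. Then $L(t,\Sigma)\asymp\Phi(t)$, with constants depending only on $X,Y,V_1,\dots,V_m$. Consequently $M(\Sigma)\asymp J$.*

**Proof.** Let $y$ be the stacked data, $V=\operatorname{diag}(V_1,\dots,V_m)$, $D=\operatorname{diag}(t_1,\dots,t_m)$ and $\Omega=V+D\otimes\Sigma$. Let the columns of $K$ be an orthonormal basis of the null space of $X^\top$, and put $\mathcal K=K\otimes I_k$. Integrating over $B$ gives

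$$
L=|X^\top X|^{-k/2}\,\phi_{k(m-p)}(\mathcal K^\top y;0,\mathcal K^\top\Omega\mathcal K).
$$

If $m=p$, the last factor is one and there is nothing more to prove.

The quadratic form in this density lies between $0$ and $\|y\|^2/e_{\min}(V)$. With $\Omega_0=I+D\otimes\Sigma$, we also have

$$
\min\{e_{\min}(V),1\}\,\Omega_0\le\Omega\le\max\{e_{\max}(V),1\}\,\Omega_0. \tag{A2}
$$

Diagonalizing $\Sigma$ and applying the Cauchy–Binet formula, we get

$$
L^{-2}\asymp\prod_{j=1}^k|K^\top(I_m+s_jD)K|=\prod_{j=1}^k\ \sum_{|\mathcal C|=m-p}(\det K_{\mathcal C})^2\prod_{i\in\mathcal C}(1+s_jt_i),
$$

where $K_{\mathcal C}$ consists of the rows of $K$ in $\mathcal C$. Now $\det K_{\mathcal C}\ne0$ exactly when no nonzero null vector of $X^\top$ vanishes on $\mathcal C$, that is, when $\mathcal C$ is a cobasis. Each sum is thus comparable to the maximum of $\prod_{i\in\mathcal C}(1+s_jt_i)$ over cobases. The greedy cobasis attains all $k$ maxima at once, so $L^{-2}\asymp\Phi^{-2}$. □

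We record three consequences.

First, $J\ge h(t)^{m-p}F(t)^m$, so the posterior is improper if $F(t)=\infty$ for some $t$.

Second, for a nonnegative nonincreasing function $\varphi$, we have $\int\varphi\,d\pi=\int_0^\infty\pi\{\varphi>v\}\,dv$, and the sets $\{\varphi>v\}$ are initial intervals. Applying this to each coordinate of $\Phi$ shows that, for two local priors,

$$
F\le C\widetilde F\quad\Longrightarrow\quad J\le C^m\widetilde J. \tag{A3}
$$

Third, in the setting of Remark 1, (A2) holds with the two entries $1$ replaced by $e_{\min}(R)$ and $e_{\max}(R)$. The bound on the quadratic form is unchanged. The resulting upper constant has finite expectation by assumption, and the lower constant has positive expectation. So Lemma A1 holds after averaging over $R$. The proofs below use the likelihood only through Lemma A1, which justifies Remark 1.

We next collect the facts needed about Definition 1. Project the rows outside $T_{\ell-1}$ onto the orthogonal complement of the span of the rows in $T_{\ell-1}$. Then $d_\ell$ is the function $d$ of the projected design. Since rank is submodular, $d_\ell(A)-\gamma_\ell|A|$ is supermodular. It is also nonpositive, so the tight sets are closed under union and intersection.

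In particular, $E_\ell$ is tight. Also $\gamma_{\ell+1}<\gamma_\ell$, since otherwise $E_\ell\cup E_{\ell+1}$ would be tight at stage $\ell$. The set $\{i:i\preceq i'\}$ is the smallest tight set containing $i'$. Hence a subset of $E_\ell$ is tight if and only if it is closed downward under $\preceq$.

Call a vector $(z_i)_{i\in E_\ell}$ *ordered* if $i\preceq i'$ implies $z_i\le z_{i'}$. Equivalently, all its lower level sets are tight. An ordered vector is constant on blocks.

Let $\Phi_\ell$ and $J_\ell$ be the quantities $\Phi$ and $J$ for the projected rows in $E_\ell$, with cobases taken as complements of bases of their span. By (A1),

$$
\Phi_\ell(t)=\prod_{i\in E_\ell}h(t_i)^{\gamma_\ell}\qquad\text{if }(t_i)_{i\in E_\ell}\text{ is ordered}. \tag{A4}
$$

A union of cobases, one from each layer, is a cobasis of $X$. Therefore

$$
\Phi(t)\le\prod_{\ell=1}^r\Phi_\ell(t). \tag{A5}
$$

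By (A1), equality holds in (A5) if no coordinate in an earlier layer exceeds a coordinate in a later layer.

### Appendix A.2. Proof of Theorem 1

**Proof.** By Lemma A1, it suffices to show that $J\asymp N$ with constants depending only on $X$. The order restrictions do not link different layers, so $N=\prod_\ell N^{(\ell)}$, where $N^{(\ell)}$ is the integral over the blocks in $E_\ell$.

*Step 1: Discretization.* Both $J$ and $N$ are homogeneous of degree $m$ in $\pi$. We may therefore assume that $U=\pi([0,\infty))$ is $1$ or $\infty$. For $0<v<U$, put $Q(v)=\inf\{t:F(t)\ge v\}$. Since $Q(v)\le t$ if and only if $v\le F(t)$, the map $Q$ carries $nv^{n-1}dv$ to $dF^n$.

Let $Z=\{\zeta\in\mathbb Z:2^\zeta<U\}$, and define

$$
g(\zeta)=-\log_2h(Q(2^\zeta)),\qquad G_\ell(\zeta)=2^{\zeta-\gamma_\ell g(\zeta)}.
$$

The function $g$ is finite and nondecreasing. For $z\in Z^m$, put

$$
w(z)=2^{z_1+\dots+z_m}\,\Phi\big(Q(2^{z_1}),\dots,Q(2^{z_m})\big),
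$$

and define $w_\ell$ on $Z^{E_\ell}$ in the same way from $\Phi_\ell$.

As $\zeta$ ranges over $Z$, the intervals $[2^\zeta,2^{\zeta+1})$ partition $(0,U)$, and the intervals $(2^{\zeta-1},2^\zeta]$ are disjoint subsets of $(0,U)$. Monotonicity of $\Phi$ and $\Phi_\ell$ gives

$$
J\ge2^{-m}\sum_zw(z),\qquad J_\ell\le\sum_zw_\ell(z). \tag{A6}
$$

Finally, let $W_\ell$ be the sum of $\prod_{i\in E_\ell}G_\ell(z_i)$ over all ordered $z\in Z^{E_\ell}$.

*Step 2: One layer.* We prove that

$$
W_\ell\lesssim N^{(\ell)}\le J_\ell\lesssim W_\ell. \tag{A7}
$$

In this step we write $G=G_\ell$, $\gamma=\gamma_\ell$ and $n=|E_\ell|$.

For the first inequality, fix a linear extension of $\preceq$ on the $q_\ell$ blocks of the layer. To an ordered $z$ with value $\zeta_\alpha$ on block $\alpha$, attach the box $\prod_\alpha(2^{\zeta_\alpha-1},2^{\zeta_\alpha}]$. On a fraction $1/q_\ell!$ of this box, the ratios $v_\alpha/2^{\zeta_\alpha}$ increase along the linear extension. There the numbers $\tau_\alpha=Q(v_\alpha)$ satisfy the order restrictions, and

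$$
h(Q(v_\alpha))^{f_\alpha}\,n_\alpha v_\alpha^{n_\alpha-1}\ge2^{-f_\alpha g(\zeta_\alpha)+(\zeta_\alpha-1)(n_\alpha-1)}.
$$

The box thus contributes at least $2^{-n}\prod_iG(z_i)/q_\ell!$ to $N^{(\ell)}$. The boxes are disjoint, so summing proves the first inequality.

For the second inequality, replace each $t_i$ by the maximum $\tau_\alpha$ over its block. This does not increase $\Phi_\ell$. Restrict the integral to the set where the new vector is ordered, and apply (A4). The result is $N^{(\ell)}$.

For the third inequality, choose $\epsilon\in(0,1]$, depending only on $X$, such that $\gamma|A|-d_\ell(A)\ge\epsilon\gamma$ for every $A\subseteq E_\ell$ that is not tight. Given $z\in Z^{E_\ell}$, number the areas so that $z_1\le\dots\le z_n$. By (A1), summation by parts and the equality $d_\ell(E_\ell)=\gamma n$,

$$
w_\ell(z)=\prod_{i=1}^nG(z_i)\prod_{j<n}2^{-\{\gamma j-d_\ell(S_j)\}\{g(z_{j+1})-g(z_j)\}}.
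$$

Cut the sequence $1,\dots,n$ after every $j$ for which $S_j$ is tight. At such $j$ the factor in the second product equals one. If $i',\dots,i''$ is one of the resulting runs, the factors belonging to it have product at most

$$
\begin{aligned}
2^{-\epsilon\gamma\{g(z_{i''})-g(z_{i'})\}}\prod_{i=i'}^{i''}G(z_i)
&=2^{-\epsilon(z_{i''}-z_{i'})}\left\{\frac{G(z_{i''})}{G(z_{i'})}\right\}^{\epsilon}\prod_{i=i'}^{i''}G(z_i)\\
&\le2^{-\epsilon(z_{i''}-z_{i'})}\Big\{\max_{i'\le i\le i''}G(z_i)\Big\}^{i''-i'+1}.
\end{aligned}
$$

The last inequality holds because $\epsilon\le1$, so that the total exponent of each $G(z_i)$ is nonnegative.

Form $\tilde z$ by replacing all entries of each run by an entry of that run at which $G$ is largest. Every nonempty lower level set of $\tilde z$ is one of the tight sets $S_j$, so $\tilde z$ is ordered. We have shown that

$$
w_\ell(z)\le2^{-\epsilon\|z-\tilde z\|_\infty}\prod_iG(\tilde z_i).
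$$

Sum first over the $z$ that give the same $\tilde z$, and then over $\tilde z$. With (A6), this yields

$$
J_\ell\le W_\ell\sum_{\delta\in\mathbb Z^n}2^{-\epsilon\|\delta\|_\infty},
$$

and (A7) follows.

*Step 3: Joining the layers.* By (A5) and (A7), $J\le\prod_\ell J_\ell\lesssim N$. For the reverse bound, (A6) and (A7) show that it is enough to prove $\prod_\ell W_\ell\lesssim\sum_zw(z)$.

Fix a finite interval of integers $\mathcal I\subset Z$, and let $W_\ell(\mathcal I)$ be the part of $W_\ell$ with all entries in $\mathcal I$. For $1\le\ell<r$, put $\beta_\ell=(\gamma_\ell+\gamma_{\ell+1})/2>0$, and let $c_\ell$ maximize $\zeta/\beta_\ell-g(\zeta)$ over $\mathcal I$. Put $c_0=\min\mathcal I$ and $c_r=\max\mathcal I$. Adding the inequalities that define two consecutive maximizers gives

$$
(1/\beta_{\ell+1}-1/\beta_\ell)(c_{\ell+1}-c_\ell)\ge0.
$$

Hence $c_0\le c_1\le\dots\le c_r$.

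For $1\le\ell<r$ and $\zeta\in\mathcal I$, we have $g(\zeta)-g(c_\ell)\ge(\zeta-c_\ell)/\beta_\ell$. It follows that, for every layer $\ell$ and every $\zeta\in\mathcal I$,

$$
\begin{aligned}
G_\ell(\zeta)&\le G_\ell(c_\ell)\,2^{-(\gamma_\ell/\beta_\ell-1)(\zeta-c_\ell)}&&\text{if }\zeta>c_\ell,\\
G_\ell(\zeta)&\le G_\ell(c_{\ell-1})\,2^{-(1-\gamma_\ell/\beta_{\ell-1})(c_{\ell-1}-\zeta)}&&\text{if }\zeta<c_{\ell-1}.
\end{aligned}
$$

The first case is empty for $\ell=r$, and the second for $\ell=1$. Both rates are positive and depend only on $X$.

Moving every entry of an ordered vector to the nearest point of $[c_{\ell-1},c_\ell]$ leaves it ordered. Summing geometric series over the vectors with the same image gives

$$
W_\ell(\mathcal I)\lesssim W_\ell([c_{\ell-1},c_\ell]).
$$

By (A4) and the case of equality in (A5), the terms of $\prod_\ell W_\ell([c_{\ell-1},c_\ell])$ are values $w(z)$ at distinct points $z$. Thus $\prod_\ell W_\ell(\mathcal I)\lesssim\sum_zw(z)$, with a constant free of $\mathcal I$. Letting $\mathcal I$ increase to $Z$ proves (2).

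Integrating (2) against $\Pi$ gives the criterion. A strictly balanced design has $q=1$, $n_1=m$ and $f_1=m-p$, which gives (3). □

### Appendix A.3. Proof of Theorem 2

**Proof.** The upper bound is (4). Keep the normalization and notation of Appendix A.2. Splitting $(0,U)$ into the intervals $[2^\zeta,2^{\zeta+1})$ shows that $N_\alpha\le2^{n_\alpha}\sum_{\zeta\in Z}G_\ell(\zeta)^{n_\alpha}$ for a block $\alpha$ in $E_\ell$. Since $M\asymp\prod_\ell W_\ell$, it remains to prove that

$$
\prod_{\alpha\text{ in }E_\ell}\ \sum_{\zeta\in Z}G_\ell(\zeta)^{n_\alpha}\lesssim W_\ell. \tag{A8}
$$

For real $\zeta<\log_2U$,

$$
g(\zeta)=\inf\{-\log_2h(e^x):\ \zeta\le\log_2F(e^x)\}.
$$

The function $-\log h(e^x)=\frac12\sum_j\log(1+s_je^x)$ is convex, and the constraint defines a convex set of pairs $(\zeta,x)$. Hence $g$ is convex and $G=G_\ell$ is log-concave.

Let $G^*=\sup_ZG$. If $G^*=\infty$, or if $P=\{\zeta\in Z:G(\zeta)\ge G^*/2\}$ is infinite, the constant vectors already give $W_\ell=\infty$. Otherwise $P$ is a finite interval containing a maximizer $\zeta_0$. The points $\zeta_0\pm|P|$ are outside $P$, so log-concavity gives

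$$
G(\zeta)\le2G^*\,2^{-|\zeta-\zeta_0|/|P|},\qquad \zeta\in Z.
$$

Therefore $\sum_\zeta G(\zeta)^{n_\alpha}\le8|P|(G^*)^{n_\alpha}$.

There are at least $|P|^{q_\ell}/q_\ell!$ assignments of values in $P$ to the blocks that are nondecreasing along a fixed linear extension. Hence

$$
W_\ell\ge\frac{|P|^{q_\ell}}{q_\ell!}\left(\frac{G^*}{2}\right)^{|E_\ell|},
$$

and (A8) follows. □

### Appendix A.4. Proof of Theorem 3

**Proof.** By (A3) and Lemma A1, we may take $F(t)=\min(t^a,1)$. Theorem 2 applies to this prior. Consider a block with parameters $(n,f)$. For $t\le1$, we have $1+s_jt\asymp\max(1,\sigma_jt)$. Substituting $t=e^x$ gives

$$
N_\alpha=an\int_0^1t^{an-1}h(t)^f\,dt\asymp\int_{-\infty}^0e^{\psi(x)}dx,\qquad \psi(x)=anx-\frac f2\sum_{j=1}^k(x+\log\sigma_j)_+.
$$

Put $D_j=\log(\sigma_j/\sigma_{j+1})$. The function $\psi$ is concave and piecewise linear. Its slope is $an$ to the left of $-\log\sigma_1$. On $[-\log\sigma_j,-\log\sigma_{j+1}]$, an interval of length $D_j$, its slope is $an-jf/2$. Since $\psi(-\log\sigma_1)=-an\sum_jD_j$,

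$$
\max_{x\le0}\psi(x)=-\sum_{j=1}^kD_j\min\{an,jf/2\}.
$$

The slopes belong to a finite set that does not depend on $\Sigma$, and at most one of them is zero. Away from its set of maximizers, $\psi$ therefore decreases at rates bounded above and below by positive constants. That set has length $D_j$ if $2an=jf$ for some $j\le k$, and is a single point otherwise. The domain contains the whole half-line to its left. So the integral is comparable to $e^{\max\psi}(1+D_j)$ in the first case and to $e^{\max\psi}$ in the second. Multiplying over blocks proves (6).

For (7), supermodularity gives

$$
d(A)=\sum_\ell\{d(A\cap T_\ell)-d(A\cap T_{\ell-1})\}\le\sum_\ell d_\ell(A\cap E_\ell)\le\sum_\ell\gamma_\ell|A\cap E_\ell|.
$$

Since $m-p=\sum_\ell\gamma_\ell|E_\ell|$, the expression in brackets in (7) is at least

$$
\sum_\ell\left\{a|A\cap E_\ell|+\frac{j\gamma_\ell}2|E_\ell\setminus A|\right\}\ge\sum_\ell|E_\ell|\min\{a,j\gamma_\ell/2\}=\rho_j.
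$$

Equality holds when $A$ is the union of the layers with $j\gamma_\ell>2a$, because this union is one of the sets $T_\ell$. □

### Appendix A.5. Proof of Theorem 4

**Proof.** *(i)* The spectral decomposition has Jacobian proportional to $\prod_{i<j}(s_i-s_j)$; see [9] (Section 1.4). The prior density of the ordered eigenvalues is thus comparable to

$$
\prod_js_j^{-a_1}\sigma_j^{a_1-a_2}\prod_{i<j}(s_i-s_j)^\omega.
$$

Suppose that $a_1\ge1$. The region where $2(k-j)<s_j<2(k-j)+1$ for all $j$ has infinite prior mass, and by (6), $M$ is bounded away from zero on it. The posterior is improper.

Suppose that $a_1<1$. For a vector $\delta$ of $k$ nonnegative integers, put $v_j=\delta_j+\dots+\delta_k$, and consider the cell where $2^{v_j}\le\sigma_j<2^{v_j+1}$ for all $j$. These cells partition the space of ordered eigenvalues. On each cell, (6) gives

$$
M\asymp\prod_j2^{-\rho_j\delta_j}(1+\delta_j)^{\mu_j}.
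$$

We have $s_i-s_j\le\sigma_i$, and $s^{-a_1}$ is integrable at zero. The prior mass of the cell is therefore at most a constant times

$$
\prod_j2^{v_j\{1-a_2+\omega(k-j)\}}=\prod_j2^{\eta_j\delta_j}.
$$

If every $\delta_j\ge2$, the eigenvalues in the cell are automatically ordered, $s_i-s_j\ge\sigma_i/2$ for $i<j$, and $s_j\ge\sigma_j/2$. In that case the mass is also at least a positive constant times this product.

The posterior mass is thus bounded above by a multiple of

$$
\sum_\delta\prod_j2^{(\eta_j-\rho_j)\delta_j}(1+\delta_j)^{\mu_j},
$$

and below by a multiple of the same sum restricted to $\min_j\delta_j\ge2$. Since $\mu_j\ge0$, each sum is finite if and only if $\rho_j>\eta_j$ for all $j$.

*(ii)* For $t\ge2$, the density of $dF^n$ is comparable to $t^{-b-1}$ if $b>0$, to $t^{-1}(\log t)^{n-1}$ if $b=0$, and to $t^{-bn-1}$ if $b<0$. Hence, for $\gamma\ge0$ and $n\ge1$,

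$$
\int_1^\infty t^{-k\gamma n/2}\,dF^n(t)<\infty\quad\Longleftrightarrow\quad2b+k\gamma>0. \tag{A9}
$$

Let $\Pi_0$ have density $|I_k+\Sigma|^{-(\nu_0+k+1)/2}$. It belongs to the class (8), with $a_1=0$ and $\eta_j=j(k-j-\nu_0)/2$.

Suppose that the posterior is proper. By Theorem 1 and (A7), $M\asymp\prod_\ell J_\ell$, and all the factors are positive. With $n=|E_r|$, replacing all coordinates in $E_r$ by their maximum gives $J_r\ge\int h^{\gamma_rn}dF^n$. For fixed $\Sigma$, $h(t)$ has order $t^{-k/2}$ as $t\to\infty$. So (A9) forces $2b+k\gamma_r>0$.

Next, restricting $\pi$ to $[0,1]$ does not increase $M$, and Theorem 3 applies to the restricted prior after normalization. On the cells with $\min_j\delta_j\ge2$, all eigenvalues exceed one, so the density (9) is comparable to that of $\Pi_0$. The lower bound in part (i) now gives $2\rho_j>j(k-j-\nu_0)$ for all $j$.

Conversely, assume both conditions. Let $N_\alpha'$ be the part of the integral $N_\alpha$ over $[0,1]$, so that $N_\alpha'\ge F(1)^{n_\alpha}h(1)^{f_\alpha}$. For $t\ge1$,

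$$
h(t)\le t^{-k/2}|\Sigma|^{-1/2}=t^{-k/2}h(1)\prod_j(1+1/s_j)^{1/2}.
$$

Since $f_\alpha/n_\alpha\ge\gamma_r$, (A9) gives $N_\alpha\lesssim N_\alpha'\prod_j(1+1/s_j)^{f_\alpha/2}$. By (4),

$$
M(\Sigma)\lesssim\prod_\alpha N_\alpha'\ \prod_j(1+1/s_j)^{(m-p)/2}.
$$

On $(0,1]$, the density of $dF^n$ is comparable to $t^{an-1}$. The calculation in Appendix A.4 therefore shows that $\prod_\alpha N_\alpha'$ is comparable to the right side of (6).

Finally, $\operatorname{tr}(\Psi\Sigma^{-1})\ge e_{\min}(\Psi)\sum_j1/s_j$, and $(1+1/s)^Ae^{-c/s}$ is bounded on $(0,\infty)$ for every real $A$ and every $c>0$. So the product of $\prod_j(1+1/s_j)^{(m-p)/2}$ and (9) is at most a constant times the density of $\Pi_0$. The upper bound in part (i) shows that $\int M\,d\Pi<\infty$. □
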